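\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\G{\mathcal{G}}
\def\C{\mathcal{C}}
\def\W{\mathcal{W}}
\def\1{{\bf 1}}
\def\0{{\bf 0}}
\def\I{{\bf I}}
\def\a{{\bf a}}
\def\e{{\bf e}}
\def\f{{\bf f}}
\def\h{{\bf h}}
\def\p{{\bf p}}
\def\r{{\bf r}}
\def\u{{\bf u}}
\def\v{{\bf v}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\bxi{{\boldsymbol\xi}}
\def\bmu{{\boldsymbol\mu}}
\def\bze{{\boldsymbol\zeta}}
\def\bsi{{\boldsymbol\sigma}}
\def\bth{{\boldsymbol\theta}}
\def\bbe{{\boldsymbol\beta}}
\def\spn{\mathrm{sp}}

\title{The Power and the Limits of Random Groups in Convex Regularization via Cone Comparison}
\author{Claude}
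\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When features come without natural groups, one can define the exclusive sparsity norm on a random partition. This raises a basic question: can a randomly drawn convex regularizer recover an $s$-sparse vector in $\R^n$ better than the LASSO? We study all random convex regularizers whose distribution ignores the labels and signs of the features, under general feature correlations. There are two main results. 1) For every design matrix, sign pattern and square-integrable noise, the LASSO is exactly minimax in prediction risk among the consistent penalties of this kind. For Gaussian designs with any covariance, no such regularizer recovers all signals of a given sign pattern from fewer than $1-o(1)$ times the samples that the LASSO needs, provided the restricted condition number $\kappa$ is $o(s/\log s)$. 2) This threshold is sharp up to the logarithm. On identifiable designs with a bounded number of small eigenvalues, the best deterministic convex regularizer needs $\Theta(\kappa s\log n)$ samples and the best random one needs $\Theta(\min\{\kappa,s\}\,s\log n)$. The latter rate is attained by discarding one random group. It holds even on singular designs, where every deterministic convex regularizer can fail with infinitely many samples.
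\end{abstract}

\section{Introduction}

For a family $\G=\{g_1,\dots,g_m\}$ of subsets of $\{1,\dots,n\}$, the exclusive sparsity norm of $\w\in\R^n$ is
\begin{equation}
\|\w\|_e:=\sqrt{\sum_{g\in\G}\|\w_g\|_1^2}.
\end{equation}
It favors vectors with a few nonzeros in every group. For problems in which no groups are given, \citet{huang2015} suggested drawing $\G$ as a random partition. They showed that $s$ true features are then spread almost evenly if $m\log m$ is small compared with $s$, and they reported gains over the $\ell_1$ norm in experiments. They left open when the resulting estimator finds the true model.

The question is not specific to this norm. Call a regularizer \emph{blind} if it has the form
\[
R(\w)=R_0(\pi\w),
\]
where $R_0:\R^n\to\R\cup\{+\infty\}$ is a closed convex function, possibly random, and $\pi$ is an independent uniformly random signed permutation. Both are independent of the data. Blind regularizers include
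\begin{itemize}[noitemsep,leftmargin=*]
\item the exclusive norm and the group norm with random groups, with or without overlaps;
\item the $\ell_1$ norm with i.i.d. weights, or restricted to a random subset of features;
\item every convex function that is invariant under signed permutations, such as the elastic net and the sorted $\ell_1$ norm.
\end{itemize}
The function $R_0$ need not be separable, homogeneous or efficiently computable. It may be chosen with knowledge of $s$ and of the distribution of the nonzero values. We ask whether any member of this class improves on the $\ell_1$ norm, and the answer has two parts.

First, there is no improvement unless the design is very badly conditioned. In expected risk, the LASSO is exactly optimal among consistent blind penalties for every design matrix (Theorem~\ref{thm:risk}). A random regularizer could still do better on most draws and fail on the rest. We rule this out, for exact recovery, whenever the restricted condition number is $o(s/\log s)$ (Theorem~\ref{thm:samples}). The reason is geometric: each descent direction of the $\ell_1$ norm is nearly a descent direction of any blind regularizer (Theorem~\ref{thm:cone}).

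Second, random groups do help once the condition number exceeds $s$, and the gain can be arbitrarily large. The useful partitions are the uneven ones, in which some group contains no true feature. Discarding such a group lifts the small eigenvalues of the covariance (Theorem~\ref{thm:upper}). On the class of designs considered, this simple scheme is minimax optimal up to constants among all random convex regularizers, at every success probability from $e^{-1}$ down to $e^{-cs}$ (Theorem~\ref{thm:minimax}).

\medskip
{\noindent\bf Notation}
\begin{itemize}[noitemsep]
\item Vectors are bold. There are $n$ features, $m$ groups and $N$ samples, and $X\in\R^{N\times n}$ is the design.
\item The true model $\w^*$ has support $S$ and sign pattern $\bsi\in\{0,\pm1\}^n$, with $2\le s=|S|<n$. The set of all vectors with sign pattern $\bsi$ is $\W$.
\item $\w_A$ agrees with $\w$ on $A$ and is zero elsewhere. $\1_A$ is the indicator vector of $A$, and $\e_i=\1_{\{i\}}$.
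\item $\|\cdot\|$ is the Euclidean or operator norm, and $t_+=\max\{t,0\}$.
\item $\I_{\text{condition}}(\w)$ equals $0$ when the condition holds and $+\infty$ when it does not.
\item $\bze$ is a standard Gaussian vector in $\R^n$. The letters $c,C$ denote positive absolute constants that may change between occurrences.
\end{itemize}

{\noindent\bf Organization}
Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:limits} compares descent cones and derives the optimality of the LASSO. Section~\ref{sec:rand} gives the random grouping scheme and the matching lower bound, and Section~\ref{sec:con} concludes. The proofs are in the Supplemental Materials.

\section{Related Work}\label{sec:rel}

The exclusive norm was used for multi-task feature selection by \citet{zhou2010}. With known groups, \citet{campbell2017} study its consistency and \citet{gregoratti2021} give conditions for signed support recovery. These are sufficient conditions for one estimator. They do not say whether it can succeed where the LASSO \citep{tibshirani1996} fails.

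Lower bounds for whole classes of convex penalties are mostly known for designs with rotational symmetry. \citet{celentano2022} treat i.i.d. Gaussian designs with $N$ proportional to $n$, and \citet{tan2026} treat separable penalties under right-rotationally invariant designs. \citet{traonmilin2021} prove that the $\ell_1$ norm is the best convex regularizer for criteria based on restricted isometry. They propose the statistical dimension as another criterion and leave it untreated; see also \citet{traonmilin2018}. The case $\Sigma=I$ of Theorem~\ref{thm:samples} settles that version asymptotically. Our results concern every covariance and every sign pattern, and they need no relation between $s$ and $n$.

For correlated features, \citet{zhang2017} construct designs that are hard for separable penalties, and \citet{kelner2021} construct designs that are hard for the preconditioned LASSO. \citet{kelner2023,kelner2024} give efficient prediction algorithms for covariances with few outlying eigenvalues. They adapt the penalty to the covariance or to the sample, so their methods lie outside the class studied here. Section~\ref{sec:rand} borrows this type of covariance.

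Randomized penalties appear in the randomized LASSO of \citet{meinshausen2010} and the random LASSO of \citet{wang2011}. Both aggregate many fits to select variables. Guessing a set of zero coordinates is the idea behind information set decoding \citep{prange1962}. We are not aware of an earlier sharp separation between the sample sizes of random and deterministic convex regularizers.

\section{Limits of Random Regularizers}\label{sec:limits}

We consider two problems: penalized least squares with noisy data, and exact recovery from noiseless data.

\subsection{Preliminary Results}

The descent cone of $R$ at $\w$ is
\[
T_R(\w):=\{\h~|~R(\w+t\h)\le R(\w)\text{ for some }t>0\}.
\]
It is a convex cone, equal to $\R^n$ when $R(\w)=+\infty$. We say that $R$ \emph{recovers} $\w^*$ if every other solution of $X\w=X\w^*$ has a larger value of $R$. This means that $T_R(\w^*)\cap\ker X=\{\0\}$. No tuning parameter is involved, and $\|\cdot\|_e$ and $\|\cdot\|_e^2$ have the same cones. At every point of $\W$ the descent cone of the $\ell_1$ norm is
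\[
T_1=\{\h~|~\langle\bsi,\h\rangle+\|\h_{S^c}\|_1\le0\}.
\]

The statistical dimension of a convex cone $\mathcal K$ is $\delta(\mathcal K):=\E\|\Pi_{\mathcal K}\bze\|^2$, where $\Pi_{\mathcal K}$ is the projection onto the closure of $\mathcal K$. It determines the required number of Gaussian samples.

\begin{lemma}[\citealp{amelunxen2014}, Theorem 7.1]\label{lem:almt}
Let $G\in\R^{N\times n}$ have i.i.d. standard Gaussian entries, let $\delta=\delta(\mathcal K)$, and put
\[
p=4\exp\left\{-\frac{(N-\delta)^2}{8(\delta+|N-\delta|)}\right\}.
\]
The event $\mathcal K\cap\ker G=\{\0\}$ has probability at least $1-p$ if $N>\delta$, and at most $p$ if $N<\delta$.
\end{lemma}

We measure distances to a cone in the $2s$-support norm of \citet{argyriou2012}. Thus $\|\r\|_\spn$ is the least value of $\sum_k\|\r^k\|$ over all ways of writing $\r=\sum_k\r^k$ with $2s$-sparse terms. It satisfies $\|\r\|\le\|\r\|_\spn$, with equality for $2s$-sparse $\r$, and $\|\r\|_1\le\sqrt{2s}\,\|\r\|_\spn$. Define
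\[
D_{R,\w}(\h):=\inf\{\|\r\|_\spn~|~\h+\r\in T_R(\w)\}.
\]
This function of $\h$ is subadditive and positively homogeneous, and it is at most $\|\h\|_\spn$. For a signed permutation $\rho$,
\begin{equation}\label{eq:equiv}
D_{R\circ\rho,\,\w}(\h)=D_{R,\,\rho\w}(\rho\h).
\end{equation}

The next lemma says that moving from a random point toward its mean is nearly a descent direction, whatever the convex function.

\begin{lemma}\label{lem:bary}
Let $R$ be a fixed convex function. Let $\x$ be uniform on a finite set $\Omega\subset\R^n$ whose points agree outside some $2s$ coordinates, and let $\bmu=\E\x$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\E D_{R,\x}(\bmu-\x)\le2\|\mathrm{Cov}(\x)\|^{1/2}$.
\item If $\E e^{\langle\v,\x-\bmu\rangle}\le e^{\|\v\|^2/4}$ for all $\v$, then $\E\exp\{D_{R,\x}(\bmu-\x)^2/2\}\le2$.
\end{enumerate}
\end{lemma}

Recovery by the $\ell_1$ norm does not depend on the magnitudes of the nonzeros. A competitor that knew them exactly could exploit this, for instance with a box constraint. We therefore let the magnitudes $|\w^*_i|$, $i\in S$, be i.i.d. with a density $\nu$, independently of $R$. Define
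\[
\epsilon_s(\nu):=\inf\left\{14L\sqrt{\frac{\log(es)}{s}}+4\gamma\right\}.
\]
The infimum is over integers $L\ge1$ and $\gamma\in(0,1]$ such that $\nu$ gives mass at least $1-\gamma^2$ to some $L$ disjoint intervals, each with endpoint ratio at most $1+\gamma$. For every fixed density, $\epsilon_s(\nu)\to0$ as $s\to\infty$. For the uniform density on $[1,1+s^{-1/2}]$,
\begin{equation}\label{eq:flat}
\epsilon_s(\nu)\le18\sqrt{\log(es)/s}.
\end{equation}

\begin{theorem}[Cone comparison]\label{thm:cone}
For every blind regularizer $R$ and every $\h\in T_1$,
\[
\E D_{R,\w^*}(\h)\le\epsilon_s(\nu)\,\|\h\|.
\]
\end{theorem}

The bound depends neither on $n$ nor on $R$. The order of the quantifiers matters: a given draw of $R$ may exclude many directions of $T_1$, but it is unlikely to stay far from a direction fixed in advance.

\subsection{Squared Loss $+$ Blind Regularization: Exact Minimaxity of the LASSO}

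Let $X$ be any fixed matrix and $\y=X\w^*+\bxi$. The noise may have any distribution with $\E\|\bxi\|^2<\infty$ that does not depend on $\w^*$. Let
\[
\hat\w_R\in\argmin_\w~{1\over2}\|X\w-\y\|^2+R(\w)
\]
be a measurable choice of minimizer, which we assume to exist. Its worst-case prediction risk is
\[
\mathrm{risk}(R):=\sup_{\w^*\in\W}\E\|X(\hat\w_R-\w^*)\|^2 .
\]
Call $R$ \emph{consistent} if $\E\|\hat\w_R-\w^*\|^2/\|\w^*\|^2\to0$ as $\|\w^*\|\to\infty$ in $\W$. If $X$ has full column rank, finite risk implies consistency.

\begin{theorem}\label{thm:risk}
For every design matrix, sign pattern and noise distribution as above, and every consistent blind regularizer $R$, there is a number $\lambda\ge0$ such that
\[
\mathrm{risk}(\lambda\|\cdot\|_1)\le\mathrm{risk}(R).
\]
\end{theorem}

The inequality has no error term, and it holds for arbitrarily correlated features. The hypotheses leave two ways for randomness to help: the tuning could depend on the data and the draw, or one could accept failure on a fraction of the draws. Exact recovery allows both.

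\subsection{Exact Recovery $+$ Blind Regularization: The Number of Samples}

For a matrix $A$ with $n$ columns, put
\[
\psi_R(A):=\inf_{\h\in T_R(\w^*),\,\|\h\|=1}\|A\h\|,\qquad
\Psi(A):=\max_{\h\ 2s\text{-sparse},\,\|\h\|=1}\|A\h\|,
\]
and write $\psi_1(A)$ for the first quantity when the cone is $T_1$. The number $1/\psi_R(X)$ is the usual measure of the sensitivity of recovery to noise \citep{chandrasekaran2012}.

When the rows of $X$ are i.i.d. $\mathcal N(\0,\Sigma)$, we set
\[
\delta_R:=\delta(\Sigma^{1/2}T_R(\w^*)),\qquad
\delta_1:=\delta(\Sigma^{1/2}T_1),\qquad
\kappa_1:=\frac{\Psi(\Sigma^{1/2})^2}{\psi_1(\Sigma^{1/2})^2}.
\]
The restricted condition number $\kappa_1$ is at most the condition number of $\Sigma$. If it is finite, then $\delta_1\ge s-1$, and by Lemma~\ref{lem:almt} the $\ell_1$ norm passes from failure to success at $N\approx\delta_1$.

\begin{theorem}\label{thm:samples}
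Let $R$ be blind and let the magnitudes of $\w^*$ be i.i.d. with density $\nu$.
\begin{enumerate}[label=(\alph*)]
\item For every fixed matrix $X$, $\ \E\big(\psi_R(X)-\psi_1(X)\big)_+\le2\epsilon_s(\nu)\Psi(X)$.
\item For every covariance $\Sigma$ with $\kappa_1<\infty$,
\[
\E\left(1-\frac{\delta_R}{\delta_1}\right)_+\le7\sqrt{\kappa_1}\,\epsilon_s(\nu).
\]
Hence, if $0<t<1/2$ and $N\le(1-2t)\delta_1$, then $R$ recovers $\w^*$ with probability at most
\[
7\sqrt{\kappa_1}\,\epsilon_s(\nu)/t+4e^{-t^2\delta_1/16}.
\]
\end{enumerate}
\end{theorem}

If $\kappa_1$ is bounded, no blind regularizer saves a constant fraction of the samples as $s\to\infty$, for any fixed density of magnitudes. By \eqref{eq:flat}, the same holds in the worst case over magnitudes whenever $\kappa_1=o(s/\log s)$. In particular, this applies to the exclusive norm with random groups, for every $m$.

\section{Random Grouping Scheme}\label{sec:rand}

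We now show that the picture changes when the condition number exceeds $s$. For $1\le\kappa\le\infty$ and $0<\phi\le1$, let $\C(\kappa,d,K,\phi)$ be the set of covariances such that
\begin{itemize}[noitemsep,leftmargin=*]
\item $\kappa^{-1}I\preceq\Sigma\preceq I$;
\item at most $d$ eigenvalues of $\Sigma$ are smaller than $\phi/4$;
\item $\w^\top\Sigma\w\ge\phi\|\w\|^2$ for all $K$-sparse $\w$.
\end{itemize}
The features may thus satisfy $d$ exact or approximate linear relations, but none of these relations is sparse. For $K\ge2s$ the true model is identifiable. The $\ell_1$ norm already works if $\phi\ge Cs/K$ \citep{bickel2009}, so the case of interest is a smaller $\phi$. Throughout this section the rows of $X$ are i.i.d. $\mathcal N(\0,\Sigma)$.

Assign each feature independently and uniformly to one of $m\ge2$ groups. For a group $g$, consider
\begin{equation}\label{eq:drop}
R_g(\w):=\|\w\|_1+\I_{\w_g=\0}(\w).
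\end{equation}
A relation among many features is likely to involve a member of $g$, and discarding $g$ then breaks it. The following lemma makes this quantitative.

\begin{lemma}\label{lem:lift}
Let $\Sigma\in\C(\kappa,d,K,\phi)$ with $d\ge1$ and $K\ge s+40dm$. Let $g$ contain each element of $S^c$ independently with probability $1/m$. With probability at least $0.95$, every $\w$ with $\w_g=\0$ satisfies
\[
\w^\top\Sigma\w\ge\|\w\|^2/\kappa',\qquad\text{where }\kappa':=\min\{\kappa,\ 5120\,dm/\phi^2\}.
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Recovery by discarding a random group}\label{alg:drop}
\begin{algorithmic}[1]
\REQUIRE $X$, $\y=X\w^*$, $m>s$
\ENSURE $\hat\w$
\STATE Assign each feature independently and uniformly to one of $g_1,\dots,g_m$;
\FOR{$j=1:m$}
\STATE Let $\hat\w^j$ minimize $\|\w\|_1$ subject to $X\w=\y$ and $\w_{g_j}=\0$, if this is feasible;
\ENDFOR
\STATE Return the sparsest $\hat\w^j$;
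\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\Sigma$, $K$ and $\kappa'$ be as in Lemma~\ref{lem:lift}, and let $N\ge C\kappa's\log n$. For each $\w^*$ with $s$ nonzeros, the regularizer $R_{g_1}$ recovers $\w^*$ with probability at least $0.9(1-1/m)^s$. If $m>s$, Algorithm~\ref{alg:drop} returns $\w^*$ with probability at least $0.9$.
\end{theorem}

The scheme uses no information about $\Sigma$. Since Lemma~\ref{lem:lift} concerns only the covariance, the standard error bounds for the LASSO with noise \citep{bickel2009,raskutti2010} also apply to the retained features, with $\kappa'$ in place of $\kappa$.

To state the converse, let $N_{\rm rand}(t)$ be the least $N$ for which some random convex regularizer recovers each $\w^*$ with $s$ nonzeros, under each $\Sigma\in\C(\kappa,d,K,\phi)$, with probability at least $e^{-t}$. The regularizer need not be blind. It may depend on $n,N,s,t$ and the parameters of the class, but not on $\Sigma$, $\w^*$ or $X$. Define $N_{\rm det}(t)$ in the same way for deterministic convex regularizers.

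\begin{theorem}\label{thm:minimax}
Let $d\ge1$, $K=201ds$ and $0<\phi\le s/(800K)$.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa<\infty$, $n\ge(\kappa s+K)^2$ and $1\le t\le cs$, then
\[
N_{\rm det}(t)\asymp\kappa s\log n,\qquad
N_{\rm rand}(t)\asymp\min\left\{\kappa,\ {s\over t}\right\}s\log n,
\]
with constants that depend only on $d$ and $\phi$. The $\ell_1$ norm attains the first rate, and \eqref{eq:drop} with $m=\lceil4s/t\rceil$ attains the second.
\item If $\kappa=\infty$ and $n\ge s+2K$, then every deterministic convex regularizer fails on some instance for all $N$. There is also an instance on which, for all $m$ and $N$, the exclusive norm with $m$ random groups fails with probability at least $0.98$. This holds both for independent assignments and for partitions into groups of equal size.
\end{enumerate}
\end{theorem}

At constant success probability and $\kappa\ge s$, randomness saves a factor of order $\kappa/s$. So the range $\kappa_1=o(s/\log s)$ in Section~\ref{sec:limits}, and the rate \eqref{eq:flat} in Theorem~\ref{thm:cone}, are optimal up to the logarithm. In the setting of (b), Theorem~\ref{thm:upper} still gives recovery from $O(s^2\log n)$ samples.

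The theorem also limits model selection. Suppose that one of $M\ge2$ convex regularizers, listed before the data are seen, succeeds with probability $1/2$ on each instance. A uniformly chosen member of the list then succeeds with probability at least $1/(2M)$. For $\log(2M)\le cs$, any rule for choosing from the list therefore needs order $\min\{\kappa,s/\log(2M)\}\,s\log n$ samples.

\section{Conclusion}\label{sec:con}

Spreading the true features evenly over random groups cannot reduce the sample size for exact recovery on moderately conditioned Gaussian designs. Neither can any other blind convex regularizer. Randomness becomes useful when the condition number passes the sparsity, and with few small eigenvalues the best use of it is to discard a random group. Three questions remain. A factor $\log s$ separates the two sides of the threshold. The dependence on $d$ and $\phi$ in Theorem~\ref{thm:minimax} is not determined. Finally, our results do not cover the hinge loss, or the risk at an individual weak signal, where other penalties may do better than the $\ell_1$ norm.

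\newpage
\section*{Supplemental Materials: Proofs}

We use throughout that if $R$ is blind and $\rho$ is a fixed signed permutation, then $R\circ\rho$ has the same distribution as $R$.

\medskip
\noindent{\bf Proof to Lemma~\ref{lem:bary}}
\begin{proof}
For $\x\in\Omega$ let $\Omega_\x=\{\x'\in\Omega~|~R(\x')\le R(\x)\}$ and $q(\x)=|\Omega_\x|/|\Omega|$. Write the mean of $\Omega_\x$ as $\bmu+\r$. By convexity $\bmu+\r-\x\in T_R(\x)$. The vector $\r$ is $2s$-sparse, so $D_{R,\x}(\bmu-\x)\le\|\r\|$.

If the set $\{q\le t\}$ is not empty, it is contained in $\Omega_\x$ for its element $\x$ with the largest value of $R$. Hence $\P(q\le t)\le t$ and $\E q^{-1/2}\le2$.

Let $\x'$ be uniform on $\Omega$. For a unit vector $\v$, the Cauchy--Schwarz inequality gives
\[
\langle\v,\r\rangle=q^{-1}\,\E_{\x'}\big[\langle\v,\x'-\bmu\rangle\,;\ \x'\in\Omega_\x\big]\le q^{-1/2}\|\mathrm{Cov}(\x')\|^{1/2}.
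\]
This proves (a). For (b) we argue as in the level-1 inequality \citep{odonnell2014}. By Jensen's inequality on $\Omega_\x$,
\[
q\,e^{\langle\v,\r\rangle}\le\E_{\x'}e^{\langle\v,\x'-\bmu\rangle}\le e^{\|\v\|^2/4}.
\]
Taking $\v=2\r$ gives $e^{\|\r\|^2/2}\le q^{-1/2}$.
\end{proof}

\noindent{\bf Proof to Theorem~\ref{thm:cone}}
\begin{proof}
Write $D=D_{R,\w^*}$ and $\Lambda=\sqrt{\log(es)/s}$. After changing signs of coordinates and scaling, we may assume that $\bsi=\1_S$, that $\z:=\h_{S^c}\ge\0$, and that $\|\h\|=1$. Put $b=-\langle\1_S,\h\rangle/s$. Since $\h\in T_1$,
\begin{equation}\label{eq:split}
\h=\h^0+\z-b\1_S,\qquad \|\z\|_1/s\le b\le1/\sqrt s,
\end{equation}
where $\h^0$ is supported on $S$, its entries sum to zero, and $\|\h^0\|\le1$.

\emph{Step 1: directions inside the support.} Let $F$ be the restriction of $R$ to $\R^S$. The boundary of a convex set has measure zero, and a convex function is differentiable almost everywhere in the interior of its domain. Since $\w^*$ has a density on $\R^S$ and is independent of $R$, almost surely one of three cases holds:
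\begin{itemize}[noitemsep]
\item $F(\w^*)=+\infty$;
\item $\w^*$ is an interior point of the set of minimizers of $F$;
\item $F$ has a nonzero gradient at $\w^*$.
\end{itemize}
In the first two cases $T_R(\w^*)\supset\R^S$, and we put $\p=\0$. In the third, let $\p$ be the normalized gradient. Then $T_R(\w^*)$ contains every $\u\in\R^S$ with $\langle\p,\u\rangle<0$. In all cases $D(\h^0)\le|\langle\p,\h^0\rangle|$.

The joint distribution of $(R,\w^*)$ is invariant under permutations of $S$, so $\p$ is exchangeable. Therefore $\E\p\p^\top$ acts as a scalar on the $(s-1)$-dimensional space of vectors in $\R^S$ with zero sum. Its trace is at most one, so
\begin{equation}\label{eq:inside}
\E D(\h^0)\le1/\sqrt{s-1}\le2\Lambda.
\end{equation}

\emph{Step 2: flat directions outside the support.} Fix $L$, $\gamma$ and intervals as in the definition of $\epsilon_s(\nu)$. Let $S_\ell$ be the set of $i\in S$ with $\w^*_i$ in the $\ell$th interval, let $S_0$ be the rest of $S$, and put $s_\ell=|S_\ell|$. In Steps 2 and 3 we condition on these sets and fix $\ell\ge1$ with $s_\ell>0$. The entries of $\w^*$ on $S_\ell$ are then i.i.d. with some mean $\bar a$, independent of the other entries, and at most $2\bar a$. The entries of $\bbe^\ell:=\w^*_{S_\ell}/\bar a$ on $S_\ell$ are within $\gamma$ of $1$.

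Take $A\subset S^c$ with $1\le k=|A|\le s_\ell$, and let $U=S_\ell\cup A$. Extend $\w^*_{S_\ell}$ to a vector $\a$ on $U$ by drawing new entries on $A$ from the same distribution. For $B\subset U$ with $|B|=s_\ell$, define
\[
\x^B=\w^*_{S\setminus S_\ell}+\a_B .
\]
Then $\x^{S_\ell}=\w^*$. For fixed $\a$ and uniform $B$, the mean $\bmu$ and the covariance satisfy
\[
\bmu-\w^*=\frac{s_\ell}{|U|}\Big(\a_A-\frac k{s_\ell}\w^*_{S_\ell}\Big),\qquad
\|\mathrm{Cov}(\x^B)\|\le4\bar a^2\frac{s_\ell k}{|U|(|U|-1)}\le\frac{8\bar a^2s_\ell k}{|U|^2}.
\]
The pair $(R,\a)$ is invariant in distribution under permutations of $U$. By \eqref{eq:equiv}, $\E D_{R,\x^B}(\bmu-\x^B)$ is therefore the same for every $B$. Lemma~\ref{lem:bary}(a) bounds the average over $B$, so it bounds the term $B=S_\ell$. The function $D$ is convex and independent of $\a_A$, so Jensen's inequality lets us replace $\a_A$ by $\bar a\1_A$. Since $2\sqrt8\le6$, we obtain
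\begin{equation}\label{eq:flatdir}
\E D\Big(\1_A-\frac{|A|}{s_\ell}\bbe^\ell\Big)\le6\sqrt{|A|/s_\ell}.
\end{equation}
Next apply the same argument to the $2^{s_\ell}$ vectors obtained from $\w^*$ by changing signs on $S_\ell$. Their mean is $\w^*-\w^*_{S_\ell}$ and their covariance has norm at most $4\bar a^2$. Hence
\begin{equation}\label{eq:shrink}
\E D(-\bbe^\ell)\le4.
\end{equation}

\emph{Step 3: general directions outside the support.} Sort the entries of $\z$ on $S^c$ in decreasing order and cut them into consecutive blocks of size $s_\ell$; the last block may be shorter. A block with entries $t_1\ge\dots\ge t_r$ equals $\sum_k(t_k-t_{k+1})\1_{A_k}$, where $A_k$ holds its first $k$ positions and $t_{r+1}=0$. The sum
\[
\sum_k(t_k-t_{k+1})\sqrt k=\sum_kt_k\big(\sqrt k-\sqrt{k-1}\big)
\]
is at most $\sum_kt_k/\sqrt k\le\sqrt{\log(es)}$ for the first block. For each later block it is at most $t_1\sqrt{s_\ell}$, which is at most the $\ell_1$ norm of the preceding block divided by $\sqrt{s_\ell}$. By \eqref{eq:flatdir} and subadditivity,
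\[
\E D\Big(\z-\frac{\|\z\|_1}{s_\ell}\bbe^\ell\Big)\le6\sqrt{\frac{\log(es)}{s_\ell}}+\frac{6\|\z\|_1}{s_\ell}.
\]
Multiply this by $s_\ell/s$ and add $b-\|\z\|_1/s\ge0$ times \eqref{eq:shrink}. The result is
\begin{equation}\label{eq:bin}
\E D\Big(\frac{s_\ell}s\z-b\bbe^\ell\Big)\le6\Lambda+6b\le12\Lambda .
\end{equation}

\emph{Step 4: the remainder.} Subtracting $\h^0$ and the vectors in \eqref{eq:bin} from $\h$ leaves
\[
\frac{s_0}s\z-b\1_{S_0}+b\sum_{\ell\ge1}(\bbe^\ell-\1_{S_\ell}).
\]
Cutting $\z$ into sorted blocks of size $s$ shows that $\|\z\|_\spn\le\|\z\|+\|\z\|_1/\sqrt s\le2$. So the remainder has $\|\cdot\|_\spn$ norm at most $2s_0/s+\sqrt{s_0/s}+\gamma$. Since $\E s_0/s\le\gamma^2$, the expectation of this bound is at most $4\gamma$. Together with \eqref{eq:inside} and \eqref{eq:bin},
\[
\E D(\h)\le2\Lambda+12L\Lambda+4\gamma\le14L\Lambda+4\gamma.\qedhere
\]
\end{proof}

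\noindent{\bf Proof to Theorem~\ref{thm:risk}}
\begin{proof}
We average the residuals of $\hat\w_R$ to obtain a dual certificate for the LASSO. Assume that $\mathrm{risk}(R)<\infty$ and, after changing signs of columns, that $\bsi=\1_S$.

For a signal $\w\in\W$ and noise $\bxi$, let $\hat\w$ be the estimate, $\bth=\y-X\hat\w$ the residual, and $\v=X^\top\bth$. Then
\[
\v\in\partial R(\hat\w),\qquad\bxi-\bth=X(\hat\w-\w).
\]
Hence $\E\|\v\|^2\le B^2$ for some $B$ that does not depend on $\w$. Let $\bar\v(\w,\bxi)=\E_R\v$. By consistency, there are positive numbers $\eta_M\to0$ such that $\E\|\hat\w-\w\|^2\le\eta_M^2M^2$ for all $\w\in[M,3M]^S$.

\emph{Step 1: monotonicity.} Fix a signed permutation $\rho$. Let $\hat\w'$ and $\v'$ correspond to the regularizer $R\circ\rho$, a signal $\w'$ and noise $\bxi'$. Then $\rho\v'\in\partial R(\rho\hat\w')$, so $\langle\v-\rho\v',\hat\w-\rho\hat\w'\rangle\ge0$. It follows that
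\[
\langle\v-\rho\v',\rho\w'-\w\rangle\le(\|\v\|+\|\v'\|)(\|\hat\w-\w\|+\|\hat\w'-\w'\|).
\]
Average over $R$, take the positive part, and average over the noise. For $\w,\w'\in[M,3M]^S$ and any coupling of two copies $\bxi,\bxi'$ of the noise,
\begin{equation}\label{eq:mono}
\E\big\langle\bar\v(\w,\bxi)-\rho\bar\v(\w',\bxi'),\ \rho\w'-\w\big\rangle_+\le4B\eta_MM.
\end{equation}

Now let $\w$ be uniform on $[M,2M]^S$, and define
\[
\bth^M(\bxi)=\E_{R,\w}\bth,\qquad\v^M(\bxi)=X^\top\bth^M(\bxi)=\E_\w\bar\v(\w,\bxi).
\]
By Jensen's inequality, $\E\|\bxi-\bth^M\|^2\le\mathrm{risk}(R)$.

\emph{Step 2: coordinates outside $S$.} For $i\in S$ and $j\notin S$, let $\rho$ exchange $\e_i$ and $\pm\e_j$. Take $\w'=\w$ and $\bxi'=\bxi$. The inner product in \eqref{eq:mono} equals $2\w_i(\pm\bar\v_j-\bar\v_i)$. Using both signs and averaging over $\w$ gives
\begin{equation}\label{eq:off}
\E\big(|\v^M_j|-\v^M_i\big)_+\le4B\eta_M.
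\end{equation}

\emph{Step 3: coordinates inside $S$.} For $i,k\in S$, let $\rho$ exchange $\e_i$ and $\e_k$; it is the identity if $i=k$. For large $M$ put $\gamma=\sqrt{\eta_M}\le1$. Take $\w'=\rho(\w+\gamma M\e_i)$ and an independent $\bxi'$. Then \eqref{eq:mono} gives
\[
\E\big(\bar\v_i(\w,\bxi)-\bar\v_k(\w',\bxi')\big)_+\le4B\gamma.
\]
The densities of $\w$ and $\w'$ differ by $2\gamma$ in $L^1$, and $\E_\bxi|\bar\v_k|\le B$ at every signal. Hence $\E(\v^M_i(\bxi)-\v^M_k(\bxi'))_+\le6B\gamma$. The same holds with $i$ and $k$ exchanged. Fix $k$ and let $\lambda_M=\E\v^M_k$. Then
\begin{equation}\label{eq:on}
\E|\v^M_i-\lambda_M|\le12B\sqrt{\eta_M}\qquad\text{for all }i\in S.
\end{equation}

\emph{Step 4: the certificate.} Along some sequence $M\to\infty$, the numbers $\lambda_M$ converge to some $\lambda$, and $\bth^M$ converges weakly in $L^2$ to some $\bth^\infty(\bxi)$. Continuous convex functionals are weakly lower semicontinuous. Thus $\E\|\bxi-\bth^\infty\|^2\le\mathrm{risk}(R)$, and \eqref{eq:off} and \eqref{eq:on} give, almost surely,
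\[
(X^\top\bth^\infty)_i=\lambda\quad(i\in S),\qquad|(X^\top\bth^\infty)_j|\le\lambda\quad(j\notin S).
\]
So $\lambda\ge0$, and $X^\top\bth^\infty$ is a subgradient of $\lambda\|\cdot\|_1$ at every $\w^*\in\W$.

The rest is the usual bound by the distance to the subdifferential; compare \citet{oymak2016}. Let $\hat\w$ now be the LASSO estimate and $\f=X(\hat\w-\w^*)$. The vector $X^\top(\bxi-\f)$ is a subgradient at $\hat\w$, so $\langle\bxi-\f-\bth^\infty,\f\rangle\ge0$ by monotonicity. Therefore $\|\f\|\le\|\bxi-\bth^\infty\|$ and $\E\|\f\|^2\le\mathrm{risk}(R)$.
\end{proof}

\noindent{\bf Proof to Theorem~\ref{thm:samples}}
\begin{proof}
Write $D=D_{R,\w^*}$. For a given $\h$, choose $\r$ with $\|\r\|_\spn=D(\h)$ and $\h+\r$ in the closure of $T_R(\w^*)$. For any matrix $A$ we have $\|A\r\|\le\Psi(A)D(\h)$.

(a) Let $\h\in T_1$ be a unit vector that attains $\psi_1=\psi_1(X)$. By Step 1 in the proof of Theorem~\ref{thm:cone}, $T_R(\w^*)$ almost surely contains a nonzero vector supported on $S$. Hence $\psi_R\le\Psi$. Moreover,
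\[
\psi_R\,(1-D(\h))\le\psi_R\|\h+\r\|\le\|X(\h+\r)\|\le\psi_1+\Psi D(\h).
\]
So $\psi_R-\psi_1\le2\Psi D(\h)$, and Theorem~\ref{thm:cone} gives the claim.

(b) Here $\Psi$ and $\psi_1$ refer to $\Sigma^{1/2}$. Let $\u=\Sigma^{1/2}\h$, with $\h=\h(\bze)\in T_1$, be the projection of $\bze$ onto the polyhedral cone $\Sigma^{1/2}T_1$. Then
\[
\E\|\u\|^2=\delta_1,\qquad\langle\bze,\u\rangle=\|\u\|^2,\qquad\|\h\|\le\|\u\|/\psi_1.
\]
The vector $\v=\Sigma^{1/2}(\bze-\u)$ lies in the polar cone of $T_1$, so it is a nonnegative multiple of a subgradient of the $\ell_1$ norm at $\w^*$. Therefore
\[
\|\v\|_\infty=\frac{\langle\v,\bsi\rangle}s=\frac{\langle\bze-\u,\Sigma^{1/2}\bsi\rangle}s\le\frac{\Psi\,(|Z|+\|\u\|)}{\sqrt s},
\]
where $Z=\langle\bze,\Sigma^{1/2}\bsi\rangle/\|\Sigma^{1/2}\bsi\|$ is standard normal.

Let $\f=\Sigma^{1/2}\r$, and let $\Pi$ project onto the closure of $\Sigma^{1/2}T_R(\w^*)$. This cone contains $\u+\f$, so
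\[
\|\Pi\bze\|^2\ge2\langle\bze,\u+\f\rangle-\|\u+\f\|^2=\|\u\|^2+2\langle\v,\r\rangle-\|\f\|^2.
\]
Also $\|\u\|^2-\|\Pi\bze\|^2\le\|\u\|^2$, and $\min\{\|\u\|^2,\|\f\|^2\}\le\|\u\|\|\f\|$. Using $\|\r\|_1\le\sqrt{2s}\,D(\h)$, we get
\[
\big(\|\u\|^2-\|\Pi\bze\|^2\big)_+\le2\|\v\|_\infty\|\r\|_1+\|\u\|\|\f\|\le\Psi D(\h)\,(3|Z|+4\|\u\|).
\]
For fixed $\bze$ the direction $\h$ does not depend on $(R,\w^*)$, so Theorem~\ref{thm:cone} applies. Averaging over $\bze$ as well,
\[
\E(\delta_1-\delta_R)_+\le\sqrt{\kappa_1}\,\epsilon_s(\nu)\,\E\big[3|Z|\|\u\|+4\|\u\|^2\big]\le\sqrt{\kappa_1}\,\epsilon_s(\nu)\,(3\sqrt{\delta_1}+4\delta_1).
\]
The cone $T_1$ contains a subspace of dimension $s-1$, on which $\Sigma^{1/2}$ is injective. Thus $\delta_1\ge s-1\ge1$, and the first claim follows.

By Markov's inequality, $\delta_R\ge(1-t)\delta_1$ except with probability $7\sqrt{\kappa_1}\epsilon_s(\nu)/t$. In that case $N\le(1-2t)\delta_1$ implies $\delta_R-N\ge t\max\{\delta_1,\delta_R\}$. Write $X=G\Sigma^{1/2}$. Recovery requires that $\ker G$ meet $\Sigma^{1/2}T_R(\w^*)$ only at $\0$. By Lemma~\ref{lem:almt}, this has probability at most $4e^{-t^2\delta_1/16}$.
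\end{proof}

\noindent{\bf Proof to Lemma~\ref{lem:lift}}
\begin{proof}
Let $V$ be the span of the eigenvectors of $\Sigma$ with eigenvalues below $\phi/4$. Take a unit vector $\u\in V$ and a set $A$ with $|A|\le K$. Then
\[
\sqrt\phi\,(1-\|\u_{A^c}\|)\le\sqrt\phi\,\|\u_A\|\le\|\Sigma^{1/2}\u_A\|\le\sqrt\phi/2+\|\u_{A^c}\|,
\]
and therefore
\begin{equation}\label{eq:spread}
\|\u_{A^c}\|^2\ge\phi/16.
\end{equation}

We use the leave-one-out bound for leverage scores of \citet{cohen2015}. For $j\notin S$ put
\[
\tau_j=\sup\big\{\u_j^2/\|\u_{g\cup\{j\}}\|^2~\big|~\u\in V,\ \u_j\ne0\big\},
\]
with $\tau_j=0$ if there is no such $\u$. For $j\in g$ this is a diagonal entry of the orthogonal projection onto $\{\u_g~|~\u\in V\}$, so $\sum_{j\in g}\tau_j\le d$. Since $\tau_j$ is independent of the event $j\in g$,
\[
\E\sum_{j\notin S}\tau_j=m\,\E\sum_{j\in g}\tau_j\le dm.
\]
Hence $\sum_{j\notin S}\tau_j\le20dm$ with probability at least $0.95$. Assume that this holds.

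Let $\u\in V$ be a unit vector, $\alpha=\|\u_g\|^2$, and $A=S\cup\{j~|~\u_j^2>\alpha\}$. For $j\notin S$ we have $\u_j^2\le\tau_j(\u_j^2+\alpha)$. Every $j\in A\setminus S$ thus has $\tau_j\ge1/2$, so $|A|\le s+40dm\le K$. Every $j\notin A$ has $\u_j^2\le2\alpha\tau_j$. Now \eqref{eq:spread} gives $\phi/16\le40dm\,\alpha$. In other words,
\[
\|\u\|^2\le\frac{640\,dm}\phi\,\|\u_g\|^2\qquad\text{for all }\u\in V.
\]
Finally, write a vector with $\w_g=\0$ as $\w=\u+\r$, where $\u\in V$ and $\r\perp V$. Then $\|\u_g\|=\|\r_g\|\le\|\r\|$ and $\w^\top\Sigma\w\ge\phi\|\r\|^2/4$. Therefore
\[
\|\w\|^2\le\Big(1+\frac{640\,dm}\phi\Big)\|\r\|^2\le\frac{5120\,dm}{\phi^2}\,\w^\top\Sigma\w.
\]
The bound with $\kappa$ holds by the definition of the class.
\end{proof}

\noindent{\bf Proof to Theorem~\ref{thm:upper}}
\begin{proof}
Condition on the groups of the true features, and suppose that a group $g$ contains none of them. Then $g$ is distributed as in Lemma~\ref{lem:lift}. On the event of that lemma, every $\h\in T_{R_g}(\w^*)=T_1\cap\{\h_g=\0\}$ satisfies
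\[
\|\h\|_1\le2\sqrt s\,\|\h\|\le2\sqrt{\kappa's}\,\|\Sigma^{1/2}\h\|.
\]
So the cone contains no nonzero null vector of $\Sigma$, and
\begin{equation}\label{eq:width}
\delta\big(\Sigma^{1/2}T_{R_g}(\w^*)\big)\le4\kappa's\,\E\|\Sigma^{1/2}\bze\|_\infty^2\le C\kappa's\log n.
\end{equation}
If $N$ is a large enough multiple of this bound, Lemma~\ref{lem:almt} gives recovery with probability at least $1-4e^{-N/32}\ge0.95$. The conditional probability of success is thus at least $0.95^2>0.9$.

The group $g_1$ misses $S$ with probability $(1-1/m)^s$, which proves the first claim. If $m>s$, some group always misses $S$, and we apply the argument to the first such group. Since $N\ge2s$ and $K\ge2s$, almost surely no nonzero $2s$-sparse vector lies in $\ker X$. So $\w^*$ is the unique sparsest solution, and Algorithm~\ref{alg:drop} returns it whenever it is a candidate.
\end{proof}

\noindent{\bf Proof to Theorem~\ref{thm:minimax}}
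\begin{proof}
\emph{Upper bounds.} The bound for the $\ell_1$ norm is \eqref{eq:width} with $g=\emptyset$ and $\kappa'=\kappa$. For the random bound take $m=\lceil4s/t\rceil$. Then $2\le m\le5s/t$, so Theorem~\ref{thm:upper} applies, and $0.9(1-1/m)^s\ge0.9e^{-t/2}\ge e^{-t}$.

\emph{Step 1: the instance.} Let $\w^*=\1_S$. Let $\z^0$ equal $s/(20K)$ on $2K$ coordinates outside $S$ and zero elsewhere. Put
\[
\h^0=\z^0-\w^*,\qquad\Sigma=I-(1-\kappa^{-1})\frac{\h^0(\h^0)^\top}{\|\h^0\|^2}.
\]
We have $\|\z^0\|_1=s/10$ and $\|\h^0\|^2\le2s$. A $K$-sparse unit vector $\w$ vanishes on at least $K$ coordinates of the support of $\z^0$. Hence
\[
\w^\top\Sigma\w\ge1-\frac{\langle\w,\h^0\rangle^2}{\|\h^0\|^2}\ge\frac{K}{2s}\Big(\frac{s}{20K}\Big)^2=\frac s{800K}\ge\phi.
\]
So $\Sigma$ belongs to the class, as do all its conjugates by signed permutations.

\emph{Step 2: a bound on the statistical dimension.} Assume the conditions of (a). At least $n/2$ coordinates lie outside the support of $\h^0$. Choose among them $k=\lceil\kappa s\rceil\le\sqrt n$ disjoint blocks of size $\lfloor\sqrt n/2\rfloor$. Let $\z^1(\bze)$ equal $s/(2k)$ at the position of the largest entry of $\bze$ in each block, and zero elsewhere. Put $\h=\h^0+\z^1$. Since $\Sigma^{1/2}\h=\kappa^{-1/2}\h^0+\z^1$,
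\[
\E\langle\bze,\Sigma^{1/2}\h\rangle\ge cs\sqrt{\log n},\qquad\|\Sigma^{1/2}\h\|^2\le3s/\kappa.
\]
For a fixed convex $R$, let $D=D_{R,\w^*}$ and $Q=\E_\bze D(\h)^2$. Choose $\r$ as in the proof of Theorem~\ref{thm:samples}, and set $\u=\Sigma^{1/2}(\h+\r)$. Then
\[
\E|\langle\bze,\Sigma^{1/2}\r\rangle|\le\sqrt{2s}\,\E\big[\|\Sigma^{1/2}\bze\|_\infty D(\h)\big]\le C\sqrt{sQ\log n},
\qquad\E\|\u\|^2\le6s/\kappa+2Q.
\]
The vector $\u$ lies in the closure of $\Sigma^{1/2}T_R(\w^*)$, so $\E\langle\bze,\u\rangle\le(\delta_R\,\E\|\u\|^2)^{1/2}$. Hence there is an absolute constant $c_0>0$ such that
\begin{equation}\label{eq:lower}
Q\le c_0s\quad\Longrightarrow\quad\delta_R\ge\frac{c_0\,s^2\log n}{s/\kappa+Q}.
\end{equation}

Let $\mathcal Z$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $s$ nonzeros, all outside $S$. Its convex hull consists of the vectors $\z$ supported outside $S$ with $\|\z\|_\infty\le1$ and $\|\z\|_1\le s$. It contains $\z^0$ and $\z^0+\z^1$.

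\emph{Step 3: deterministic regularizers.} Choose a vector that maximizes $R$ among those in $\{0,\pm1\}^n$ with $s$ nonzeros; an extremal choice of this kind is also used by \citet{traonmilin2021}. After a signed permutation of the coordinates, this vector is $\1_S$. Convexity gives $R(\z^0+\z^1)\le R(\w^*)$, so $Q=0$ and $\delta_R\ge c_0\kappa s\log n$. If $N\le\delta_R/2$, then by Lemma~\ref{lem:almt} the probability of recovery is at most $4e^{-\delta_R/64}$. This is smaller than $e^{-t}$ when $1\le t\le cs$ and $c$ is small.

\emph{Step 4: random regularizers.} Applying $R_0$ to the instance $(\pi\Sigma\pi^\top,\pi\w^*)$ is the same as applying $R_0\circ\pi$ to $(\Sigma,\w^*)$. The worst case over $\pi$ is no better than the average. So it suffices to bound the success probability of a blind $R$ on $(\Sigma,\w^*)$.

Fix $\z\in\mathcal Z$ and a bijection $i\mapsto j(i)$ from $S$ to its support. Let $\Omega$ consist of the $2^s$ sums that contain exactly one of $\e_i$ and $\z_{j(i)}\e_{j(i)}$ for each $i\in S$. This is the orbit of $\w^*$ under a group of signed permutations that fixes its mean $\bmu=(\w^*+\z)/2$. For $\x$ uniform on $\Omega$,
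\[
\E e^{\langle\v,\x-\bmu\rangle}=\prod_{i\in S}\cosh\frac{\v_i-\z_{j(i)}\v_{j(i)}}2\le e^{\|\v\|^2/4}.
\]
Lemma~\ref{lem:bary}(b) and \eqref{eq:equiv} give $\E_R\exp\{D(\z-\w^*)^2/8\}\le2$. The left side is convex in $\z$, so the inequality also holds at $\z^0+\z^1(\bze)$ for every $\bze$. By Jensen's inequality, $\E_Re^{Q/8}\le2$.

Therefore $Q\le8(t+2)\le24t$ except with probability $2e^{-t-2}$. In that case, for $t\le cs$ with $c$ small, \eqref{eq:lower} yields
\[
\delta_R\ge\delta_0:=\frac{c_0}{25}\min\Big\{\kappa,\ \frac st\Big\}s\log n\ \ge\ 64(t+2).
\]
If $N\le\delta_0/2$, Lemma~\ref{lem:almt} bounds the total probability of recovery by
\[
2e^{-t-2}+4e^{-\delta_0/64}\le6e^{-t-2}<e^{-t}.
\]
This proves (a).

\emph{Step 5: the singular case.} If $\kappa=\infty$, then $X\z^0=X\w^*$ almost surely for every $N$. For deterministic $R$, the choice in Step 3 gives $R(\z^0)\le R(\w^*)$, so recovery fails.

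Under either kind of random partition, two given features share a group with probability at most $1/m$. Hence
\[
\E\|\z^0\|_e^2\le\|\z^0\|^2+\frac{\|\z^0\|_1^2}m\le\frac1{100}\Big(s+\frac{s^2}m\Big).
\]
Every partition satisfies $\|\w^*\|_e^2=\sum_g|g\cap S|^2\ge\max\{s,s^2/m\}$. By Markov's inequality, $\|\z^0\|_e<\|\w^*\|_e$ with probability at least $0.98$. This proves (b).
\end{proof}

\end{document}
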